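# Weak Nash Equilibria in Continuous-State Markov Games: Nonexistence and Undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

Bellman residual minimization in a general-sum Markov game looks for a weak ε-Nash equilibrium: a stationary strategy whose Nash gap is small on average over states. We show that on continuous state spaces such a strategy may not exist, and that its existence is undecidable.

For every discount factor in (0,1), we construct two-player turn-based games with smooth rewards and one common deterministic linear dynamics, on finitely many tori of dimension at most four. The n-th game has an exact pure equilibrium if the n-th Turing machine halts. Otherwise it has no weak ε₀-Nash equilibrium for the uniform measure, where ε₀ > 0 does not depend on n.

Nonexistence already occurs on tori of dimension two, and never in dimension one. Given a group of rational 2×2 matrices containing the scalars, all games on two-dimensional tori that move by its integer matrices have weak ε-Nash equilibria for every ε if and only if the group is virtually solvable. In fine discretizations of the two-dimensional counterexample, every sufficiently accurate strategy oscillates at the scale of the grid.

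## 1 Introduction

Reinforcement learning in large state spaces relies on function approximation. In a discounted Markov Decision Process or zero-sum Markov Game (MG) with finitely many actions, there is always something to approximate. The Bellman operator is a contraction, so an optimal stationary strategy exists even when the state space is continuous.

For general-sum MGs, [Pérolat et al., 2017] introduced the weak ε-Nash equilibrium, which measures the incentive to deviate in an $L_p$ norm over states. They bounded this incentive by two Bellman residuals per player, and proposed to minimize these residuals over an approximate strategy space from batch data. Their games are finite, so the residuals have a zero. The purpose of the method, however, is to use a representation much smaller than the state space. One would hope that, for a regular game, a rich enough representation makes the residuals small however finely the states are resolved. This leads to the question studied here: does a smooth continuous-state game always have weak ε-Nash equilibria?

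Earlier work does not settle this question. Stationary ε-equilibria exist under a density assumption on the transitions [Nowak, 1985], which excludes deterministic motion on a continuum. Exact equilibria can fail to exist even with densities [Levy and McLennan, 2015], including for a fixed initial distribution [Jaśkiewicz and Nowak, 2022]. [Levy, 2013] gave a deterministic game without stationary ε-equilibria. There the equilibrium inequality is imposed state by state, whereas a weak equilibrium may be arbitrarily bad on a set of small measure.

The closest negative results for an averaged criterion concern Bayesian games [Simon and Tomkowicz, 2018, 2022]. The first of these papers enforces a parity rule along a free semigroup acting on a Cantor set, and uses non-invertibility to discourage mixing. We borrow both ideas. Its analysis needs the successors of a point to be independent, which is impossible for smooth measure-preserving maps of a torus, so a different argument is required. That paper also points out that amenable structures tend to allow approximate equilibria, which is the principle behind our existence result.

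Our main result (Theorem 3) is that the existence of weak equilibria is undecidable, with a constant gap. It holds for two-player turn-based games with smooth rewards and deterministic linear dynamics on finitely many tori of dimension at most four. These games have a finite concentrability coefficient for the uniform measure. The obstruction lies in the population objective, so neither more data nor a richer class of stationary strategies removes it.

After the definitions, we prove existence when the moves come from a countable amenable group of affine maps. We then prove a converse on two-dimensional tori, for matrix groups containing the scalars. Next we attach the counterexample to a test of Diophantine equations, which gives undecidability. We end with consequences for approximate strategy spaces and finite games.

## 2 Background

A deterministic MG has $N$ players, a standard Borel state space $S$, finitely many actions, Borel rewards $r^i(s,a)\in[-1,1]$, a Borel successor map $\mathrm{next}(s,a)$, and a discount factor $\gamma\in(0,1)$. Throughout, a *strategy* is stationary and Borel, and may be mixed. For a joint strategy $\pi$, define

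$$T^i_\pi v(s)=E_{a\sim\pi(s)}\big[r^i(s,a)+\gamma v(\mathrm{next}(s,a))\big],$$

$$T^{*i}_\pi v(s)=\max_{a^i}E_{a^{-i}\sim\pi^{-i}(s)}\big[r^i(s,a)+\gamma v(\mathrm{next}(s,a))\big].$$

Both are contractions on bounded Borel functions. Their fixed points are the value $v^i_\pi$ and the best-response value $v^{*i}_\pi\ge v^i_\pi$. The strategy is a Nash equilibrium if these agree for every player and state.

**Definition 1** ([Pérolat et al., 2017], with equal weights on players). Let $\mu$ be a probability measure on $S$ and $1\le p<\infty$. A strategy $\pi$ is a *weak ε-Nash equilibrium* if

$$\mathrm{Gap}_p(\pi)=\Big(\frac1N\sum_i\|v^{*i}_\pi-v^i_\pi\|_{\mu,p}^p\Big)^{1/p}\le\varepsilon .$$

The *Bellman residual* of $\pi$ and of bounded Borel functions $v=(v^1,\dots,v^N)$ is

$$f_p(\pi,v)=\frac1N\sum_i\Big(\|T^{*i}_\pi v^i-v^i\|^p_{\mu,p}+\|T^i_\pi v^i-v^i\|^p_{\mu,p}\Big).$$

We write $\mathrm{Gap}$ and $f$ when $p=1$. Jensen's inequality gives $\mathrm{Gap}_p\ge\mathrm{Gap}$ and $f_p\ge2^{1-p}f^p$, so lower bounds for $p=1$ carry over to every $p$.

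Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\lambda$ denote the uniform probability measure on any torus. An integer matrix of full row rank maps one torus onto another and sends $\lambda$ to $\lambda$.

**Definition 2.** A *toral game* of dimension $d$ has a finite set $V$ of nodes. Its states are the pairs $(g,z)$ with $g\in V$ and $z\in\mathbb T^{d_g}$, where $1\le d_g\le d$. The available actions depend only on $g$, and the rewards are $C^\infty$ in $z$. The dynamics is

$$\mathrm{next}((g,z),a)=(g',Az),$$

where the node $g'$ and the integer matrix $A$, of full row rank, depend only on $(g,a)$.

The game is *planar* if every $d_g$ equals 2. It is *simple* if it has two players and, at each node, at most one of them has a choice, between two actions.

In a toral game, $\mu$ is always the uniform measure: it draws $g$ uniformly and then $z$ from $\lambda$.

## 3 Existence of Weak ε-Nash Equilibria

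We use two classical results.

- A finite discounted MG has a stationary Nash equilibrium [Fink, 1964].
- Suppose a countable amenable group acts by Borel maps on a standard probability space and preserves null sets. Then, on an invariant Borel set of full measure, its orbit relation is an increasing union of Borel equivalence relations with finite classes [Ornstein and Weiss, 1980, Connes et al., 1981].

A group is *virtually solvable* if it has a solvable subgroup of finite index. Such groups are amenable.

**Theorem 1.** *Consider a deterministic MG on $S=V\times X$, with $V$ finite and $X\subset\mathbb R^d$ Borel. Suppose there is a countable amenable group $\Gamma$ of invertible affine maps such that every transition $(g,z)\to(g',z')$ satisfies $z'\in\Gamma z$. Then, for every $\mu$ and $p<\infty$, there are $(\pi_n,v_n)$ with $\mathrm{Gap}_p(\pi_n)\to0$ and $f_p(\pi_n,v_n)\to0$.*

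*Proof.* Average the $\Gamma$-translates of the $z$-marginal of $\mu$ with positive weights. The resulting measure dominates that marginal, and $\Gamma$ preserves its null sets. We obtain finite Borel equivalence relations $\mathcal R_n$ that increase to the orbit relation on an invariant set of full measure. Extend them by equality elsewhere. Their classes partition $S$ into finite blocks $V\times([z]_{\mathcal R_n}\cap X)$.

Turn each block into a finite game by ending play when it leaves the block. Choose an equilibrium $\pi_n$ of each such game, with values $v_n$. This choice can be made Borel. Blocks can be enumerated using a Borel linear order, and there are countably many combinatorial types of finite games. For each type, the equilibrium set is nonempty and compact and has a closed graph in the rewards, so it has a Borel selection.

Fix $H\ge1$. For almost every $s$ and all large $n$, the block of $s$ contains every state reachable from $s$ in at most $H$ steps. Both residuals then vanish at $s$. Moreover, values and best-response values at $s$ differ between the two games by at most $2\gamma^H/(1-\gamma)$. Hence

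$$v^{*i}_{\pi_n}(s)-v^i_{\pi_n}(s)\le4\gamma^H/(1-\gamma).$$

Since $H$ is arbitrary, dominated convergence completes the proof. ∎

Theorem 1 covers linear systems $z'=Az+b(a)$ with a fixed invertible $A$. Writing $\mathbb T$ as $[0,1)$, it also covers every toral game of dimension one, because the affine group of $\mathbb Q$ is solvable.

## 4 Nonexistence in Planar Markov Games

We first exhibit an equation that no measurable function solves even approximately. We then build a game whose weak equilibria would solve it.

### 4.1 A Parity Equation

Let $\Lambda\le GL_2(\mathbb Q)$ contain the nonzero scalar matrices and not be virtually solvable. The first lemma is a standard expansion property, in the spirit of [Margulis, 1973].

**Lemma 1.** *For every $\alpha\in(0,1)$ there are integer matrices $A_1,\dots,A_k\in\Lambda$ such that, for every Borel $W\subset\mathbb T^2$ of positive measure,*

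$$\lambda\{z:\ A_iz\notin W\text{ for all }i\}\le\alpha^2/\lambda(W).$$

*The same holds on $\mathbb T^4$ for the $k^2$ matrices $A_i\oplus A_j$.*

*Proof.* A linear group in characteristic zero that is not virtually solvable contains a free group of rank two [Tits, 1972]. Let such a subgroup of $\Lambda$ act by transposes on $\mathbb Q^2\setminus\{0\}$. The stabilizers are solvable, hence amenable.

For an action with amenable stabilizers, an averaging operator has norm at most its norm in the regular representation [Bekka et al., 2008, Appendices F and G]. For two free generators and their inverses, the latter norm is $\sqrt3/2$ [Kesten, 1959]. The average over all words of a sufficiently large fixed length therefore has norm at most $\alpha$ on $\ell^2(\mathbb Q^2\setminus\{0\})$.

Multiply these words by a common denominator to obtain the $A_i$. This does not change the norm. By Fourier expansion, the operator $\mathcal Mh=\frac1k\sum_ih\circ A_i$ has norm at most $\alpha$ on mean-zero functions in $L_2(\mathbb T^2)$. The same holds for $\mathcal M\otimes\mathcal M$ on $\mathbb T^4$. Finally, $\mathcal M1_W$ vanishes on the set in the statement, while $\|\mathcal M1_W-\lambda(W)\|_2^2\le\alpha^2\lambda(W)$. ∎

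Fix $A_1,\dots,A_k$ for $\alpha=1/32$, and let $K=2^{k+1}$. Let $b_0(z),\dots,b_k(z)$ be the first $k+1$ binary digits of the coordinate $z_1$. For uniform $z$ these are independent fair bits, independent of $Kz$. For $Y:\mathbb T^2\to\{0,1\}$ and an integer $M\ge1$, define

$$\Phi_MY(z)=b_0(z)+\sum_{i=1}^kb_i(z)\,Y(MKA_iz)\pmod 2 .$$

**Lemma 2.** *There is $M_0$ such that $\lambda\{Y\ne\Phi_MY\}\ge1/100$ for all $M\ge M_0$ and all Borel $Y$.*

The idea is that a measurable function is insensitive to small enough perturbations of its argument, while $\Phi_M$ carries sensitivity to smaller scales.

*Proof.* Suppose $\lambda\{Y\ne\Phi_MY\}<1/100$, and put $\chi=(-1)^Y$. The digit $b_0$ makes $\Phi_MY$ a fair bit, so $|\hat\chi(0)|\le1/50$.

For a positive definite matrix $\Sigma$, let $\xi_\Sigma$ be a centered Gaussian vector with covariance $\Sigma/(2\pi^2)$. The operator $H_\Sigma\chi(z)=E\chi(z+\xi_\Sigma)$ has Fourier multiplier $e^{-m^T\Sigma m}$. Define

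$$\sigma_\Sigma(z)=P\big(Y(z)\ne Y(z+\xi_\Sigma)\big)=\tfrac12\big(1-\chi(z)H_\Sigma\chi(z)\big),$$

$$\bar\sigma(t)=\int\sigma_{tI}\,d\lambda=\tfrac12\sum_m|\hat\chi(m)|^2\big(1-e^{-t|m|^2}\big).$$

The function $\bar\sigma$ is continuous, nondecreasing and at most $1/2$. It tends to 0 as $t\to0$, and $\bar\sigma(1)>1/100$. Choose $t_0\in(0,1)$ with $\bar\sigma(t_0)=1/100$.

*A range of scales with almost constant sensitivity.* Choose $R\ge2$ with $I/R\preceq A_iA_i^T\preceq RI$ for all $i$. Put $J=800k^2$ and $\kappa=1/(2J)$. By pigeonhole, some $t=R^{2j}t_0$ with $0\le j<J$ satisfies

$$\bar\sigma(R^2t)-\bar\sigma(t)\le\kappa.$$

Write $\sigma=\sigma_{tI}$. Whenever $tI\preceq\Sigma\preceq R^2tI$, Parseval's identity gives

$$\|\sigma_\Sigma-\sigma\|_2^2\le\tfrac14\sum_m|\hat\chi(m)|^2\big(e^{-t|m|^2}-e^{-R^2t|m|^2}\big)\le\kappa. \tag{1}$$

It also gives

$$\int\sigma^2d\lambda=\tfrac14\|\chi-H_{tI}\chi\|_2^2=\bar\sigma(t)-\tfrac12\bar\sigma(2t)\ge\tfrac12(\bar\sigma(t)-\kappa).$$

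Let $W=\{\sigma\ge1/4\}$. Since $\int\sigma^2d\lambda\le\bar\sigma(t)/4+\lambda(W)$, we get $\lambda(W)\ge1/400-\kappa/2\ge1/500$. By Lemma 1, the sets $A_i^{-1}W$ cover at least half of the torus. Therefore

$$\int\max_i\sigma(A_iz)\,dz\ge1/8. \tag{2}$$

*Transfer to a smaller scale.* Let $t'=Rt/(MK)^2$ and $\xi=\xi_{t'I}$, and let $z$ be uniform and independent of $\xi$. We have $t'\le R^{2J}t_0/(MK)^2$ and $t_0<1$. So we can choose $M_0$, independently of $Y$, such that $M\ge M_0$ ensures two things: $t'\le t_0$, and the digit vectors of $z$ and $z+\xi$ differ with probability at most $1/100$.

Let $\mathcal E$ be the event that $Y(MKA_iz)\ne Y(MKA_i(z+\xi))$ for some $i$. The vector $MKA_i\xi$ has the law of $\xi_{\Sigma_i}$, where $\Sigma_i=RtA_iA_i^T$ lies between $tI$ and $R^2tI$. By (1) and (2),

$$P(\mathcal E)\ge\int\max_i\sigma_{\Sigma_i}(A_iz)\,dz\ge\tfrac18-k\sqrt\kappa=\tfrac1{10}.$$

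The $k$ differences that define $\mathcal E$ depend only on $(Kz,\xi)$, so they are independent of the digits $b_i(z)$. On $\mathcal E$, their sum with weights $b_i(z)$ is odd with conditional probability $1/2$. Hence

$$P\big(\Phi_MY(z)\ne\Phi_MY(z+\xi)\big)\ge\tfrac1{20}-\tfrac1{100}.$$

Replacing $\Phi_MY$ by $Y$ at both points costs at most $2/100$. Thus $\bar\sigma(t')\ge2/100>\bar\sigma(t_0)$, which contradicts $t'\le t_0$. ∎

### 4.2 Circuits as Games

Turn-based games are used to simulate gates in the hardness proofs of [Daskalakis et al., 2023, Jin et al., 2023]. We need a version whose signals are functions on tori. As in [Deligkas et al., 2022], a signal is allowed to be undetermined.

A *circuit* is a finite set of gates, possibly wired in cycles. Each gate $g$ has a torus $\mathbb T^{d_g}$. Choose $L$ with $\beta=\gamma^L\le1/41$. The circuit defines a simple toral game, in which play at $(g,z)$ depends on the type of $g$.

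- At a *sensor*, both players receive $\psi_g(z)$, where $\psi_g$ is a given smooth function with values in $[0,1]$. Play ends.
- At a *free gate*, the owner chooses $a\in\{0,1\}$ and receives 0. The opponent receives $a$. Play ends.
- A *comparator* has an owner, a smooth threshold $\theta_g$ with values in $[-1,1]$, and two inputs $(h_1,E_1)$ and $(h_0,E_0)$. Each $h_a$ is a sensor or a gate owned by the other player, and each $E_a$ is an integer matrix of full row rank. The owner chooses $a\in\{0,1\}$ and receives $(1-a)\beta\theta_g(z)$. The opponent receives $a$. Play reaches $(h_a,E_az)$ after $L$ steps, through $L-1$ nodes without choices or rewards.

Ending play means moving, by the identity matrix, to an absorbing node with zero rewards.

The next lemma is the analogue for these games of Theorem 1 of [Pérolat et al., 2017].

**Lemma 3.** *In the game of a circuit, $\mathrm{Gap}(\pi)\le C_0f(\pi,v)$ for all $(\pi,v)$, where*

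$$C_0=|V|\sum_{t\ge0}\gamma^t2^{1+t/L}<\infty.$$

*Proof.* Let $T$ be $T^i_\pi$ or $T^{*i}_\pi$, with fixed point $v_T$. The function $e=|v_T-v^i|$ satisfies

$$e(s)\le|Tv^i-v^i|(s)+\gamma\max_ae(\mathrm{next}(s,a)).$$

Iterate, and bound each maximum by a sum over action sequences. From any node there are at most $2^{1+t/L}$ sequences of length $t$. Each sends $\lambda$ to $\lambda$ on a single node. Hence $\|e\|_{\mu,1}\le C_0\|Tv^i-v^i\|_{\mu,1}$, and the series converges because $2\beta<1$. Add the bounds for the two operators and average over $i$. ∎

The same count shows that every discounted occupancy measure started from $\mu$ has density at most $(1-\gamma)C_0$ with respect to $\mu$. The concentrability coefficient is therefore finite.

**Signals and faults.** Fix a strategy $\pi$. The *signal* $x_g(z)$ is $\psi_g(z)$ at a sensor, and the probability of action 1 at any other gate. We say that $g$ *shows* the bit $b$ at $z$ if $|x_g(z)-b|\le1/20$.

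At a comparator owned by player $i$, the advantage of action 1 over action 0 is $\beta\Delta_g(z)$, where

$$\Delta_g(z)=v^i_\pi(h_1,E_1z)-v^i_\pi(h_0,E_0z)-\theta_g(z).$$

Player $i$ does not own the inputs, so $|v^i_\pi(h_a,\cdot)-x_{h_a}|\le\beta/(1-\beta)\le1/40$. Thus $\Delta_g(z)$ is within $1/20$ of the *margin*

$$x_{h_1}(E_1z)-x_{h_0}(E_0z)-\theta_g(z).$$

Since $v^{*i}_\pi\ge T^{*i}_\pi v^i_\pi$, we also have

$$(v^{*i}_\pi-v^i_\pi)(g,z)\ge\beta\big[(1-x_g)\Delta_g^++x_g\Delta_g^-\big](z).$$

Fix a tolerance $\tau\in(0,1/20]$, and call $(g,z)$ a *fault* if the bracket exceeds $\tau^2$. The faults of each gate have measure at most $2|V|\,\mathrm{Gap}(\pi)/(\beta\tau^2)$. At a state that is not a fault:

- **(R1)** If $\Delta_g\ge\tau$ the gate shows 1, and if $\Delta_g\le-\tau$ it shows 0.
- **(R2)** In particular, it shows 1 if the margin is at least $1/10$, and 0 if the margin is at most $-1/10$.

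Below, the constant in $O(\mathrm{Gap})$ depends only on $\gamma$, $L$, $\tau$ and the wiring. It does not depend on the sensor functions. Evaluating an acyclic subcircuit at $z$ involves finitely many images of $z$ under measure-preserving maps. Outside a set of measure $O(\mathrm{Gap})$, none of them is a fault.

**Boolean gates.** Write $[h_1-h_0>\theta]$ for a comparator and $0$ for the zero sensor. Define

$$\mathrm{COPY}\,h=[h-0>\tfrac12],\qquad\mathrm{NOT}\,h=[0-h>-\tfrac12],$$

$$\mathrm{AND}(h,h')=[h-\mathrm{NOT}\,h'>\tfrac12],$$

and define OR by De Morgan's rule. By (R2), in the absence of faults these gates act correctly on shown bits. Moreover, AND shows 0 as soon as one input shows 0, and OR shows 1 as soon as one input shows 1, whatever the other signal is.

To meet the ownership rule, we give free gates to player 2 and comparators to player 1. On every wire between two comparators we then insert a COPY gate owned by player 2. These extra gates are left implicit.

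### 4.3 The Feedback Loop

Mixed signals could evade the parity equation, so we add a gate that forces almost pure play. Its threshold acts like the payoff shock in the purification argument of [Harsanyi, 1973].

We work on $\mathbb T^2$ or $\mathbb T^4$. In the second case, the maps $M$ and $KA_i$ act on the first two coordinates and fix the other two. Set

$$\zeta=\frac1{800(k+1)},$$

and choose a power of two $M\ge\max(M_0,k/\zeta)$. Choose sensors $B_0,\dots,B_k$ that equal $b_0,\dots,b_k$ outside a common set of measure at most $\zeta$. Given a gate $\mathrm{sw}$, called the *switch*, the *loop* consists of

$$\mathrm{pur}(z)=\big[\mathrm{out}(Mz)-0>\theta(z_1)\big],\qquad\theta(z_1)=\tfrac12+\tfrac14\sin2\pi z_1,$$

$$\mathrm{par}(z)=B_0(z)+\sum_{i=1}^kB_i(z)\,\mathrm{pur}(KA_iz)\pmod2,$$

$$\mathrm{out}(z)=\mathrm{AND}(\mathrm{par}(z),\mathrm{sw}(z)).$$

The second line is implemented by an acyclic circuit of Boolean gates.

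The function $\theta$ is strictly monotone on each of two half-circles. We can therefore fix $\tau$ so small that, for every real $c$, the set $\{|\theta-c|<\tau\}$ is covered by two arcs shorter than $1/M$.

**Lemma 4.** *In a circuit containing the loop, there is $\varepsilon_1>0$ with the following property. If $\mathrm{sw}$ shows 1 outside a set of measure at most $\zeta$, then $\mathrm{Gap}(\pi)\ge\varepsilon_1$. The constant $\varepsilon_1$ does not depend on the sensor functions outside the loop.*

*Proof.* The advantage $\Delta_{\mathrm{pur}}(z)$ is a function of $Mz$ minus $\theta(z_1)$. Given $Mz$, the coordinate $z_1$ is uniform on $M$ equally spaced points. At most two of these points satisfy $|\Delta_{\mathrm{pur}}|<\tau$. By (R1), $\mathrm{pur}$ shows some bit outside a set of measure $2/M+O(\mathrm{Gap})$.

Let $U$ and $Y$ be the signals of $\mathrm{pur}$ and $\mathrm{out}$, rounded at $1/2$. Discard the points where a sensor $B_i$ is wrong, the switch does not show 1, one of the $k$ inputs from $\mathrm{pur}$ shows no bit, or a fault occurs. Their measure is at most

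$$2\zeta+2k/M+O(\mathrm{Gap})\le4\zeta+O(\mathrm{Gap}).$$

At every other point, $\mathrm{out}$ shows the bit

$$Y(z)=b_0(z)+\sum_ib_i(z)\,U(KA_iz)\pmod2 .$$

If $\mathrm{out}$ shows a bit at $Mz$ and no fault intervenes, the margin of $\mathrm{pur}$ at $z$ has the corresponding sign and size at least $1/5$. By (R2), $U(z)=Y(Mz)$ outside a set of measure $4\zeta+O(\mathrm{Gap})$. Substituting this $k$ times gives

$$\lambda\{Y\ne\Phi_MY\}\le4(k+1)\zeta+O(\mathrm{Gap})=\tfrac1{200}+O(\mathrm{Gap}).$$

By Lemma 2 the left side is at least $1/100$. On $\mathbb T^4$, apply that lemma for each value of the last two coordinates and integrate. This bounds $\mathrm{Gap}(\pi)$ from below. ∎

**Theorem 2.** *Let $\gamma\in(0,1)$, and let $\Lambda\le GL_2(\mathbb Q)$ contain the nonzero scalar matrices.*

1. *If $\Lambda$ is virtually solvable, every planar game with matrices in $\Lambda$ has $\inf\mathrm{Gap}_p=\inf f_p=0$ for all $p<\infty$.*
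2. *Otherwise, there are a simple planar game with matrices in $\Lambda$ and a constant $\varepsilon_0>0$ such that $\mathrm{Gap}(\pi)\ge\varepsilon_0$ and $f(\pi,v)\ge\varepsilon_0$ for all $(\pi,v)$.*

*Proof.* For the first part, apply Theorem 1 with $X=[0,1)^2$ and $\Gamma=\Lambda\ltimes\mathbb Q^2$. For the second, take the loop on $\mathbb T^2$ with the constant sensor 1 as its switch. Its matrices are $I$, $MI$ and the $KA_i$, which all lie in $\Lambda$. Lemmas 4 and 3 give the two bounds. ∎

When $\Lambda\supset SL_2(\mathbb Z)$, the free group in Lemma 1 can be taken inside $SL_2(\mathbb Z)$. For large $L$ we can then factor each matrix along its path of length $L$. The resulting counterexample uses only the identity, the doubling map $z\mapsto2z$, and the shears $(z_1\pm z_2,z_2)$ and $(z_1,z_2\pm z_1)$.

## 5 Undecidability

We now let player 2 turn the switch off by displaying, at free gates, a solution of a Diophantine system. An integer $m$ is displayed as a discretization of the map $x\mapsto mx$ on $\mathbb T$. The difficulty is to check products of arbitrarily large integers by reading a bounded number of bits, while tolerating errors on a fixed fraction of the space.

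We do this with cup products of carries. Products in algebraic topology were used to encode quadratic equations by [Čadek et al., 2014]. The error tolerance below is a form of the rigidity of measurable cocycles studied by [Austin and Moore, 2013]. We prove it directly with random cones, in the manner of [Gromov, 2010].

### 5.1 Products of Carries

A *$j$-cochain* is a function $u:\mathbb T^j\to\mathbb R$, defined at every point. Its coboundary is

$$\begin{aligned}\delta u(x_1,\dots,x_{j+1})={}&u(x_2,\dots,x_{j+1})+\sum_{i=1}^j(-1)^iu(\dots,x_i+x_{i+1},\dots)\\&+(-1)^{j+1}u(x_1,\dots,x_j).\end{aligned}$$

The cup product $u\cup u'$ is $u$ evaluated on the first variables times $u'$ evaluated on the remaining ones. Direct expansion gives $\delta\delta=0$ and

$$\delta(u\cup u')=\delta u\cup u'+(-1)^ju\cup\delta u'.$$

Let $\langle x\rangle\in[-\frac12,\frac12)$ be the representative of $x\in\mathbb T$. The *carry* of an integer $m$ is

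$$c_m(x,y)=\langle mx\rangle+\langle my\rangle-\langle m(x+y)\rangle\in\{-1,0,1\}.$$

It satisfies $\delta c_m=0$.

**Lemma 5.** *Let $Q(m)=\sum_{i,j}q_{ij}m_im_j$ have integer coefficients, and put $\|Q\|=\sum|q_{ij}|$. For an integer vector $m$, let*

$$w=\sum_{i,j}q_{ij}\,c_{m_i}\cup c_{m_j}.$$

1. *If $Q(m)=0$, then $w=\delta\omega$ everywhere, for some Borel $\omega:\mathbb T^3\to\mathbb Z$ with $|\omega|\le\|Q\|+2$.*
2. *If $Q(m)\ne0$, then $\lambda\{w\ne\delta\omega\}\ge1/34560$ for every Borel $\omega:\mathbb T^3\to\mathbb Z$.*

*Proof.* For an integer $a$, the function $u_a(x)=\langle ax\rangle-a\langle x\rangle$ is integer-valued, and $c_a=ac_1+\delta u_a$. Hence

$$c_a\cup c_b=ab\,c_1\cup c_1+\delta(u_a\cup c_b+a\,c_1\cup u_b).$$

It follows that

$$w=Q(m)\,c_1\cup c_1+\delta\omega_0 \tag{3}$$

for a bounded, Borel, integer-valued $\omega_0$.

*Part 1.* We need a bound that does not depend on $m$. Let $\mathcal I$ integrate a bounded Borel cochain over its first variable. Translation invariance of $\lambda$ gives $\mathcal I\delta u=u-\delta\mathcal Iu$. Since $\delta\omega_0=w$, we get $\omega_0=\mathcal Iw+\delta\mathcal I\omega_0$. Put

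$$\omega=\omega_0-\delta\lfloor\mathcal I\omega_0\rfloor=\mathcal Iw+\delta\big(\mathcal I\omega_0-\lfloor\mathcal I\omega_0\rfloor\big).$$

The first expression shows that $\omega$ is integer-valued and that $\delta\omega=w$. The second shows that $|\omega|\le\|Q\|+2$.

*Part 2.* Let $w'=w-\delta\omega$, so that $\delta w'=0$. Suppose $\lambda\{w'\ne0\}<1/34560$. Fix an integer $q\ge3$, and let $G=\frac1q\mathbb Z/\mathbb Z$. We show that $q$ divides $Q(m)$. This is a contradiction for large $q$.

A *$j$-simplex* is a tuple $(x_0,\dots,x_j)$ of points of $\mathbb T$, and a *chain* is a finite integer combination of simplices. The boundary $\partial$ is the alternating sum of the tuples obtained by deleting one entry. Evaluate a cochain on a simplex by

$$u[x_0,\dots,x_j]=u(x_1-x_0,\dots,x_j-x_{j-1}),$$

and extend linearly. This evaluation is translation invariant, and $\delta u[\sigma]=u[\partial\sigma]$. The *cone* $y*c$ prepends $y$ to every simplex of the chain $c$. If $c$ is a cycle, then $\partial(y*c)=c$. In degree zero, a cycle means a chain whose coefficients sum to zero.

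For a $j$-simplex $\sigma$ with $j\le4$, let $p(\sigma)$ be the probability that $w'$ is nonzero on the simplex obtained by prepending $4-j$ independent uniform points. Then $p$ is translation invariant, and $p(\sigma)=E_y\,p(y*\sigma)$ for $j<4$. Set

$$\eta_4=1,\qquad\eta_{j-1}=\eta_j/(j+1)!,$$

so that $\eta_0=1/34560$. Call a $j$-simplex *good* if $p(\sigma)<\eta_j$. Every 0-simplex is good, and $w'$ vanishes on good 4-simplices.

We construct a linear map $\Psi$ from chains in $G$ to chains in $\mathbb T$, in degrees at most 4. It will commute with $\partial$ and with translations by $G$. It will send each $j$-simplex to a signed sum of at most $(j+1)!$ good simplices.

In degree zero, $\Psi$ is the identity. In degree $j\ge1$, pick one simplex $\sigma$ in each orbit of the free action of $G$. The cycle $\Psi\partial\sigma$ is a signed sum of at most $(j+1)!$ good simplices $\rho$. Therefore

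$$E_y\sum_\rho p(y*\rho)<(j+1)!\,\eta_{j-1}=\eta_j .$$

Some $y$ makes all the simplices $y*\rho$ good. Define $\Psi\sigma=y*\Psi\partial\sigma$, and extend by translation.

Next we construct a linear map $h$, which raises degree by one and commutes with translations by $G$, such that

$$\sigma-\Psi\sigma=\partial h\sigma+h\partial\sigma .$$

Take $h=0$ in degree zero. In higher degrees, $\sigma-\Psi\sigma-h\partial\sigma$ is a cycle by induction. Let $h\sigma$ be a cone over it on orbit representatives, and extend by translation.

For every 4-simplex $\sigma$ in $G$ we now have

$$w'[\sigma]=w'[\Psi\sigma]+\delta w'[h\sigma]+w'[h\partial\sigma]=w'[h\partial\sigma].$$

So the restriction of $w'$ to $G$ is the coboundary of the integer-valued cochain $\rho\mapsto w'[h\rho]$. By (3), there is $u:G^3\to\mathbb Z$ with $Q(m)\,c_1\cup c_1=\delta u$ on $G^4$.

Let $e=1/q$, and sum this identity over the points $(x,e,y,e)$ with $x,y\in G$. Since $\sum_xc_1(x,e)=q\langle e\rangle=1$, the left side sums to $Q(m)$. The right side is the sum of

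$$u(e,y,e)-u(x+e,y,e)+u(x,e+y,e)-u(x,e,y+e)+u(x,e,y).$$

The last four terms cancel in pairs after summation. Hence $Q(m)=q\sum_yu(e,y,e)$. ∎

### 5.2 A Test for the Halting Problem

Every recursively enumerable set is the set of parameters $n$ for which a fixed integer polynomial has an integer zero [Matiyasevich, 1970]. Introduce new unknowns for products, and homogenize. This gives fixed integer quadratic forms $Q_l(m)=\sum q^l_{ij}m_im_j$, finitely many, with the following property: machine $n$ halts if and only if the $Q_l$ have a common integer zero $(m_0,\dots,m_r)$ with $m_0=1$ and $m_1=n$.

Let $D$ be a large even integer. A *witness* consists of Borel functions with finite ranges:

- phases $P_j:\mathbb T\to\frac1D\mathbb Z\cap[-\frac12,\frac12]$, for $0\le j\le r$;
- carries $U_j:\mathbb T^2\to\{-1,0,1\}$, for $0\le j\le r$;
- for each $l$, a cochain $\omega_l:\mathbb T^3\to\mathbb Z$ with $|\omega_l|\le\|Q_l\|+2$.

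The witness *passes* at $z\in\mathbb T^4$ if the following conditions hold.

- **(T1)** $|\delta P_j(z_1,z_2)-U_j(z_1,z_2)|\le3/D$ for every $j$.
- **(T2)** $\sum_{i,j}q^l_{ij}(U_i\cup U_j)(z)=\delta\omega_l(z)$ for every $l$.
- **(T3)** The distances in $\mathbb T$ from $P_0(z_1)$ to $z_1$, and from $P_1(z_1)$ to $nz_1$, are less than $2/D$.

It passes *strongly* if, in addition, both distances in (T3) are at most $1/D$. Condition (T1) is the linearity test of [Blum et al., 1993], which we analyze as in [Bellare et al., 1996].

**Lemma 6.** *There is $D$, independent of $n$, with the following properties. If machine $n$ halts, some witness passes strongly everywhere. If it does not halt, every witness fails on a set of measure greater than $1/D$.*

*Proof.* Given a common zero $m$, let $P_j(x)$ be a grid point nearest to $\langle m_jx\rangle$. Let $U_j=c_{m_j}$, and take $\omega_l$ from Lemma 5. This witness passes strongly everywhere.

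Conversely, suppose a witness fails on a set of measure at most $1/D$. Write $o(1)$ for quantities that tend to zero as $D\to\infty$, uniformly in $n$ and in the witness. Let $\chi_j=\exp(2\pi\mathrm iP_j)$. By (T1),

$$\mathrm{Re}\sum_{a\in\mathbb Z}|\hat\chi_j(a)|^2\hat\chi_j(a)=\mathrm{Re}\iint\chi_j(x)\chi_j(y)\overline{\chi_j(x+y)}\,dx\,dy=1-o(1).$$

Since $\sum_a|\hat\chi_j(a)|^2=1$, some integer $m_j$ has $\mathrm{Re}\,\hat\chi_j(m_j)\ge1-o(1)$. Thus $\chi_j$ is within $o(1)$ of $\exp(2\pi\mathrm im_jx)$ in $L_2$. Distinct characters are at distance $\sqrt2$, so (T3) forces $m_0=1$ and $m_1=n$ when $D$ is large.

The point $m_jx$ is either uniform on $\mathbb T$ or identically zero. In both cases, it lies within $o(1)$ of the discontinuity of $\langle\cdot\rangle$ only on a set of measure $o(1)$. Hence $|P_j(x)-\langle m_jx\rangle|=o(1)$ outside a set of measure $o(1)$. By (T1), the integers $U_j$ and $c_{m_j}$ then agree outside a set of measure $o(1)$.

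By (T2), we get $\sum q^l_{ij}\,c_{m_i}\cup c_{m_j}=\delta\omega_l$ outside a set of measure $o(1)$. For large $D$, Lemma 5 gives $Q_l(m)=0$ for every $l$. So machine $n$ halts. ∎

### 5.3 The Game

**Theorem 3.** *For every $\gamma\in(0,1)$ there are $\varepsilon_0>0$ and simple toral games $\mathcal G_1,\mathcal G_2,\dots$ of dimension four, all with the same states, actions and transitions, such that:*

1. *If machine $n$ halts, $\mathcal G_n$ has a pure stationary Nash equilibrium, so $\min\mathrm{Gap}=\min f=0$.*
2. *If machine $n$ does not halt, then $\mathrm{Gap}(\pi)\ge\varepsilon_0$ and $f(\pi,v)\ge\varepsilon_0$ for all $(\pi,v)$.*

*For rational $\gamma$, the rewards are computable uniformly in $n$ and are $O(n)$-Lipschitz. No algorithm can decide whether $\mathcal G_n$ has a weak $(\varepsilon_0/2)$-Nash equilibrium, or approximate $\inf f$ within $\varepsilon_0/3$.*

*Proof. Construction.* Fix $D$ from Lemma 6. Encode each finite range of the witness by a surjection from bit strings. Create one free gate for each bit, on the appropriate torus. Rounding the free signals at $1/2$ turns any strategy into a witness.

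For each free gate $g$, add the two *literals*

$$g^1=[g-0>\tfrac14],\qquad g^0=[0-g>-\tfrac34].$$

In the absence of faults, (R2) has two consequences. If the rounded bit is $b$, then $g^b$ shows 1. If the signal is exactly $b$, then $g^{1-b}$ shows 0.

The test at $z$ reads finitely many witness bits, at images of $z$ under fixed integer matrices of full row rank. Fix a smooth $\psi:\mathbb T\to[0,1]$ that equals 0 within distance $1/D$ of zero and equals 1 at distance at least $2/D$. Let the gate $\mathrm{bad}$ on $\mathbb T^4$ be the OR of the following conjunctions:

- for each assignment of the bits read that violates (T1) or (T2), the AND of its literals;
- for each code of a value $c$ of $P_0(z_1)$, the AND of its literals and the sensor $\psi(z_1-c)$;
- for each code of a value $c$ of $P_1(z_1)$, the AND of its literals and the sensor $\psi(nz_1-c)$.

Suppose no fault intervenes. If the rounded witness fails at $z$, all inputs of some conjunction show 1, so $\mathrm{bad}$ shows 1. If the free signals are pure and the witness passes strongly, every conjunction has an input that shows 0, so $\mathrm{bad}$ shows 0.

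Take $\Lambda=GL_2(\mathbb Q)$, and fix the parameters of the loop on $\mathbb T^4$. Apply Lemma 1 again, now with $\alpha^2\le\zeta/(2D)$, to obtain matrices $A'_i$. Define the switch by

$$\mathrm{sw}(z)=\mathrm{OR}_{i,j}\ \mathrm{bad}\big((A'_i\oplus A'_j)z\big),$$

and attach the loop. Let $\mathcal G_n$ be the game of this circuit. Only the sensors $\psi(nz_1-c)$ depend on $n$. The fixed functions $\psi$ and $B_i$ can be chosen computable, which gives the claims about the rewards.

*The machine does not halt.* Every rounded witness fails on a set of measure greater than $1/D$. By Lemma 1, the switch shows 1 outside a set of measure $\zeta/2+O(\mathrm{Gap})$. Either the $O(\mathrm{Gap})$ term exceeds $\zeta/2$, or Lemma 4 applies. In both cases $\mathrm{Gap}(\pi)$ is at least a positive constant that does not depend on $n$. Lemma 3 gives the bound on $f$.

*The machine halts.* Let the free gates play a witness that passes strongly everywhere. Their owner is indifferent, so this is optimal. Let $\mathrm{out}$ play action 0 everywhere.

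Recall that $\mathrm{out}=[\mathrm{par}-\mathrm{NOT}\,\mathrm{sw}>\frac12]$. Every cycle of the circuit uses the wire followed by action 1 at this gate, and that wire is now unused. We can therefore define values and actions by backward induction on the remaining acyclic circuit. Each comparator other than $\mathrm{out}$ plays 1 exactly when its advantage is positive. This yields a pure Borel strategy $\pi$ that is optimal, and hence has no fault, at all these comparators.

It follows that $\mathrm{bad}$ and $\mathrm{sw}$ show 0 everywhere, and $\mathrm{NOT}\,\mathrm{sw}$ shows 1. The margin of $\mathrm{out}$ is then at most $1-\frac{19}{20}-\frac12$. So $\Delta_{\mathrm{out}}<0$, and action 0 is optimal there too. Thus $T^{*i}_\pi v^i_\pi=v^i_\pi$ at every state for both players, and $\pi$ is a Nash equilibrium.

An algorithm of either kind in the statement would therefore decide the halting problem. ∎

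## 6 Approximate Strategy Spaces

### 6.1 Continuous Games

Even when an exact equilibrium is known to exist, the resolution needed to approach it has no computable bound.

**Corollary 1.** *Let $\gamma$ be rational, and let $q(n)$ be any computable sequence of positive integers. For some $n$, the game $\mathcal G_n$ has a Nash equilibrium, but every strategy that is constant on the cells of the grid of mesh $1/q(n)$ has $\mathrm{Gap}\ge\varepsilon_0/2$.*

*Proof.* Such strategies form a cube of finite dimension. Truncating the horizon approximates $\mathrm{Gap}$ uniformly on this cube. The truncated gap is Lipschitz in the strategy, with a computable constant. For a rational strategy, it is a finite sum of integrals of computable Lipschitz functions over rational polytopes. Hence the infimum of $\mathrm{Gap}$ on the cube is computable to any precision.

If the corollary failed, this infimum would be below $\varepsilon_0/2$ for halting machines and at least $\varepsilon_0$ for the others. This would decide the halting problem. ∎

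### 6.2 Finite Games

Take the planar counterexample of Theorem 2, with its constant $\varepsilon_0$. Integer matrices preserve the grid $(\frac1q\mathbb Z/\mathbb Z)^2$. Restriction to this grid gives a finite game with $|V|q^2$ states, which has a Nash equilibrium. We equip it with the uniform measure.

For a strategy $\pi$ of the finite game, let $x(g,z)$ be the probability of action 1, taken to be zero at nodes without a choice. With $e_1,e_2$ the standard basis, define

$$\mathrm{Osc}(\pi)=E_{(g,z)}\sum_{j=1}^2\big|x(g,z+e_j/q)-x(g,z)\big| .$$

**Corollary 2.** *There is $c>0$ such that, for all large $q$, every weak $(\varepsilon_0/2)$-Nash equilibrium of the finite game has $\mathrm{Osc}(\pi)\ge c$.*

*Proof.* Extend $\pi$ to a strategy $\bar\pi$ of the continuous game that is constant on grid cells. Choose $H$ with $4\gamma^H/(1-\gamma)\le\varepsilon_0/4$. Let $z$ be uniform, and let $z^\circ$ be the corner of its cell.

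An action sequence of length at most $H$ sends these points to $Az$ and $Az^\circ$, where $A$ belongs to a finite list that does not depend on $q$. The two images are $O(1)$ cells apart. The law of $Az^\circ$ is at most $|\det A|$ times the uniform law on the grid. Summed over all such sequences, the expected differences in rewards and action probabilities are therefore $O(1/q+\mathrm{Osc}(\pi))$.

By backward induction on the action tree, the $H$-step values and best-response values are Lipschitz functions of these rewards and probabilities. Hence

$$\varepsilon_0\le\mathrm{Gap}(\bar\pi)\le\mathrm{Gap}(\pi)+\varepsilon_0/4+O\big(1/q+\mathrm{Osc}(\pi)\big).$$

Since $\mathrm{Gap}(\pi)\le\varepsilon_0/2$, the claim follows. ∎

A strategy that is constant on the blocks of a partition into $b\times b$ squares has $\mathrm{Osc}\le2/b$. Aggregation into such squares must therefore keep a constant fraction of the states. Similarly, an accurate strategy has Lipschitz constant at least $cq/2$, although the Lipschitz constants of the rewards and dynamics do not grow with $q$.

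## 7 Conclusion

Averaging the Nash gap over states guarantees approximate stationary equilibria when the moves come from a countable amenable group of affine maps. It gives no such guarantee for smooth deterministic games in general. On tori of dimension two, the Bellman residual can stay bounded away from zero over all measurable strategies and values. With tori of dimension up to four, its infimum cannot be computed within a fixed positive error.

The constant $\varepsilon_0$ is very small, and we have not tried to optimize it. The lower bounds concern stationary strategies, and do not apply to strategies with a clock or memory. Two questions remain open: whether undecidability already holds for planar games, and whether toral games with invertible dynamics always have weak equilibria. Our purification gate depends on non-invertibility.

## References

- Austin, T. and Moore, C. C. (2013). Continuity properties of measurable group cohomology. *Mathematische Annalen*, 356.
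- Bekka, B., de la Harpe, P., and Valette, A. (2008). *Kazhdan's Property (T)*. Cambridge University Press.
- Bellare, M., Coppersmith, D., Håstad, J., Kiwi, M., and Sudan, M. (1996). Linearity testing in characteristic two. *IEEE Transactions on Information Theory*, 42.
- Blum, M., Luby, M., and Rubinfeld, R. (1993). Self-testing/correcting with applications to numerical problems. *Journal of Computer and System Sciences*, 47.
- Čadek, M., Krčál, M., Matoušek, J., Vokřínek, L., and Wagner, U. (2014). Extendability of continuous maps is undecidable. *Discrete & Computational Geometry*, 51.
- Connes, A., Feldman, J., and Weiss, B. (1981). An amenable equivalence relation is generated by a single transformation. *Ergodic Theory and Dynamical Systems*, 1.
- Daskalakis, C., Golowich, N., and Zhang, K. (2023). The complexity of Markov equilibrium in stochastic games. *COLT*.
- Deligkas, A., Fearnley, J., Hollender, A., and Melissourgos, T. (2022). Pure-Circuit: Strong inapproximability for PPAD. *FOCS*.
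- Fink, A. M. (1964). Equilibrium in a stochastic n-person game. *Journal of Science of the Hiroshima University, Series A-I*, 28.
- Gromov, M. (2010). Singularities, expanders and topology of maps. Part 2. *Geometric and Functional Analysis*, 20.
- Harsanyi, J. C. (1973). Games with randomly disturbed payoffs. *International Journal of Game Theory*, 2.
- Jaśkiewicz, A. and Nowak, A. S. (2022). On approximate and weak correlated equilibria in constrained discounted stochastic games. arXiv:2201.01065.
- Jin, Y., Muthukumar, V., and Sidford, A. (2023). The complexity of infinite-horizon general-sum stochastic games. *ITCS*.
- Kesten, H. (1959). Symmetric random walks on groups. *Transactions of the AMS*, 92.
- Levy, Y. (2013). Discounted stochastic games with no stationary Nash equilibrium: Two examples. *Econometrica*, 81.
- Levy, Y. and McLennan, A. (2015). Corrigendum to "Discounted stochastic games with no stationary Nash equilibrium: Two examples". *Econometrica*, 83.
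- Margulis, G. A. (1973). Explicit constructions of concentrators. *Problemy Peredachi Informatsii*, 9.
- Matiyasevich, Y. (1970). Enumerable sets are Diophantine. *Doklady Akademii Nauk SSSR*, 191.
- Nowak, A. S. (1985). Existence of equilibrium stationary strategies in discounted noncooperative stochastic games with uncountable state space. *Journal of Optimization Theory and Applications*, 45.
- Ornstein, D. and Weiss, B. (1980). Ergodic theory of amenable group actions. I: The Rohlin lemma. *Bulletin of the AMS*, 2.
- Pérolat, J., Strub, F., Piot, B., and Pietquin, O. (2017). Learning Nash equilibrium for general-sum Markov games from batch data. *AISTATS*.
- Simon, R. S. and Tomkowicz, G. (2018). A Bayesian game without ε-equilibria. *Israel Journal of Mathematics*, 227.
- Simon, R. S. and Tomkowicz, G. (2022). A measure theoretic paradox from a continuous colouring rule. arXiv:2203.11158.
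- Tits, J. (1972). Free subgroups in linear groups. *Journal of Algebra*, 20.
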